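# ACT in Stages: Optimal Parameter Gaps for Training on Partly Reviewed Machine Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine annotation is cheap, and a small human budget can correct some of its errors. For the Annotation with Critical Thinking (ACT) pipeline, Lin et al. state a dimension-free bound on the gap between parameters trained on such data and parameters trained on fully human-labeled data. We repair and strengthen this bound, and we determine the best possible worst-case guarantee. There are three contributions. (1) We show that the minimizer of the ACT loss can keep a constant gap as the dataset grows, even under uniform review. (2) We introduce **staged correction**, a training rule that uses the same reviewed labels. For strongly convex losses, its mean squared gap is at most the worst-case Horvitz–Thompson variance, with constant one and no dependence on dimension or smoothness. Its high-probability bound is at most $5/8$ of the bound claimed by Lin et al. throughout the regime of their proof. (3) We determine the minimax gap over all adaptive procedures up to an absolute constant, for every budget and every pair of bounds on the gradient error, one global and one at the optimum. With only the global bound, staged correction attains the optimal leading constant. With only the bound at the optimum, simply replacing the reviewed labels is exactly minimax.

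## 1 Introduction

Large language models can label a dataset at little cost, but their mistakes affect the models trained on it. The ACT pipeline of Lin et al. [1] lets a second model score the labels, sends suspicious items to a human, and trains with the reweighted loss of active M-estimation [2]. Its main theorem bounds the distance to the parameters that full human annotation would produce. This raises the question studied here: **How close to the fully supervised parameters can a limited human budget bring us, and which training rule achieves this?**

Existing answers need additional structure. The theory of active M-estimation is largely asymptotic and fixes the dimension [2, 3, 4, 5]. Sharp finite-sample results concern means [9, 10], and optimization guarantees with surrogate losses involve smoothness constants [7, 8]. We use only the two analytic assumptions of [1]: strong convexity, and a bounded gap between the gradients under true and machine labels. Under these assumptions, general losses turn out to be asymptotically no harder than a scalar mean.

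For practitioners, the results give three guidelines.

- Give every doubtful item a positive review probability. Errors that can never be reviewed contribute a bias.
- If the curvature of the loss depends on the label, apply each reweighted correction once instead of minimizing the reweighted loss.
- Without smoothness, a small gradient error at the optimum is not enough. It must also be controlled away from the optimum.

After the formulation in Section 2, the paper has two parts. Sections 3 and 4 identify what fails in the original theorem and give a stronger replacement. Section 5 gives matching lower bounds. All proofs are in Appendix A.

## 2 Training with ACT Data: Formulation & Key Evaluation Metrics

**Data and Losses.** We fix a dataset of $N$ items $\mathbf x_i$, with true labels $y_i$ and machine labels $\hat y_i^{(m)}$ in a finite label space. Human review reveals $y_i$. The loss $\ell_\theta(\mathbf x,y)$ is known, differentiable and $\mu$-strongly convex in $\theta\in\mathbb R^d$. Write

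$$
\ell_i(\theta)=\ell_\theta(\mathbf x_i,y_i),\qquad m_i(\theta)=\ell_\theta(\mathbf x_i,\hat y_i^{(m)}),\qquad \Delta_i=\ell_i-m_i .
$$

As in the proof in [1], the target is $\theta_*=\arg\min\mathcal L$, where $\mathcal L=\frac1N\sum_i\ell_i$. The *gradient gap* of item $i$ is $C_i=\sup_\theta\|\nabla\Delta_i(\theta)\|$. It vanishes when the machine label is correct. Probabilities refer to review and training, conditionally on the dataset.

**Label Replacement.** For a reviewed set $A$, define

$$
H_A=\frac1N\Big(\sum_{i\in A}\ell_i+\sum_{i\notin A}m_i\Big),\qquad \theta_A=\arg\min H_A .
$$

The function $H_A$ is $\mu$-strongly convex and $\nabla\mathcal L(\theta_*)=0$, so

$$
\|\theta_A-\theta_*\|\le\frac{\|\nabla H_A(\theta_*)\|}{\mu}=\frac1{\mu N}\Big\|\sum_{i\notin A}\nabla\Delta_i(\theta_*)\Big\|. \tag{1}
$$

**The ACT Loss.** A sampling rule converts the criticizer's scores into probabilities $\pi_i\in[0,1]$. The review indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ are independent. With $0/0=0$, the ACT loss is

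$$
\mathcal L^{(\mathrm{ACT})}=\frac1N\sum_i\Big(m_i+\frac{\delta_i}{\pi_i}\Delta_i\Big).
$$

Theorem 5.2 of [1] assumes gradient gaps at most $C$, and $\pi_i\ge q$ for the reviewed items. It asserts that, with probability at least $1-p$, the minimizer of this loss lies within distance

$$
\Gamma=\sqrt{\frac{8c_1\log(2/p)}{\mu^2N}},\qquad c_1=\frac{(1-q)C^2}{q}, \tag{2}
$$

of $\theta_*$. Its proof additionally requires

$$
N\ge \frac{8c_0^2\log(2/p)}{c_1},\qquad c_0=C\max\Big\{1,\frac{1-q}q\Big\}. \tag{3}
$$

**Metrics.** Besides high-probability bounds, we use the best root mean squared gap that any method can guarantee. A *procedure with budget $B$* knows everything except the true labels. It requests at most $B$ of them, possibly adaptively and at random, and returns a vector $\hat\theta$.

**Definition 2.1 (Minimax Parameter Gap).** *For $0<C_*\le C\le\infty$ with $C_*$ finite, let*

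$$
\mathcal M_{N,B}(C_*,C)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \big(\mathbb E\|\hat\theta-\theta_*\|^2\big)^{1/2}.
$$

*The infimum is over procedures with budget $B$. The supremum is over all dimensions, finite label spaces, losses, labels and criticizer scores for which $\max_i\|\nabla\Delta_i(\theta_*)\|\le C_*$ and $\max_i C_i\le C$.*

## 3 What Goes Wrong with the ACT Loss?

**Insight 1: Items that are never reviewed create bias.** Thresholding reviews a fixed set of $B<N$ items. It has $q=1$, so (2) would give a gap of zero. However, for $\ell_i=\mu\theta^2/2$ and $m_i=\ell_i-C\theta$, the gap is $(1-B/N)C/\mu$. A valid bound must account for the probabilities of unreviewed items.

**Insight 2: Positive probabilities do not repair the theorem.** A reviewed item gives $m_i$ the weight $1-1/\pi_i$, which is negative if $\pi_i<1$. The ACT loss therefore need not be convex, although the proof of (2) uses its strong convexity. The possibility of non-convexity is known [3]. The next result shows that it can destroy the conclusion (see proof in Appendix A.2).

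> **Proposition 3.1 (Failure of the ACT Minimizer).** Let $\pi_i=q\in(0,1)$ for all $i$. For every $N$ and $C>0$, there is an instance with two labels, infinitely differentiable losses, $C_i\le C$ and $d=O(N/(1-q)^2)$ with the following property. With probability at least $1-e^{-qN/8}$, every minimizer of the ACT loss is at distance at least $(1-q)C/(4\mu)$ from $\theta_*$.

This failure does not occur when every $\Delta_i$ is affine, as in softmax regression on fixed features. In the generality of [1], however, any bound of order $N^{-1/2}$ requires a different training rule.

## 4 ACT in Stages: Closing the Gap with Staged Correction

### 4.1 Arbitrary Sampling Rules

**Problem: Reusing the Corrections.** When all $\pi_i>0$, the reweighted gradient is unbiased at each fixed $\theta$. Minimization evaluates it at a point that depends on every reviewed label, and unbiasedness says nothing about such a point.

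**Solution: Release the Labels Gradually.** We release the reviewed labels to the learner over a time interval $[0,1]$. Each label supplies one reweighted step, at a point computed before its release. Afterwards it enters the loss with its ordinary weight.

Let $\mathcal P=\{i:0<\pi_i<1\}$, and put $a_i=(1-\pi_i)/\pi_i$ for $i\in\mathcal P$. Staged correction proceeds as follows.

1. **Release times.** For each reviewed $i\in\mathcal P$, independently draw $\xi_i$ uniformly from $(0,\pi_i)$ and set $T_i=a_i\xi_i/(1-\xi_i)$. Set $T_i=0$ if $\pi_i=1$, and $T_i=\infty$ if $i$ is unreviewed. Let $A_t=\{i:T_i\le t\}$.
2. **Training.** Keep $\theta(t)=\theta_{A_0}$ until the first positive release time. Between releases, follow
$$
\theta'(t)=-\frac{1}{\mu t}\nabla H_{A_t}(\theta(t)). \tag{4}
$$
3. **Correction.** At $t=T_i\in(0,1]$, set
$$
\theta(t)=\theta(t-)-\frac{t+a_i}{\mu Nt}\,\nabla\Delta_i(\theta(t-)). \tag{5}
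$$

The output is $\hat\theta=\theta(1)$. Positive finite release times are almost surely distinct. After a change of time, (4) is the gradient flow of a differentiable convex function, so it has a unique solution. The rule needs neither the $C_i$ nor a confidence level.

Our bound involves a variance, a range and a bias:

$$
V=\frac1{N^2}\sum_{i\in\mathcal P}\Big(\frac1{\pi_i}-1\Big)C_i^2,\qquad
R=\max_{i\in\mathcal P}\frac{C_i}{N}\max\Big\{1,\frac1{3\pi_i}\Big\},\qquad
b=\frac1N\Big\|\sum_{i:\pi_i=0}\nabla\Delta_i(\theta_*)\Big\|.
$$

An empty maximum is zero. The proof is in Appendix A.3.

> **Theorem 4.1 (Parameter Gap of Staged Correction).** Let $\pi_1,\dots,\pi_N\in[0,1]$ be arbitrary, and let the $C_i$ be finite. Then
> $$\big(\mathbb E\|\hat\theta-\theta_*\|^2\big)^{1/2}\le\frac{b+\sqrt V}{\mu}.$$
> For every $p\in(0,1)$, with probability at least $1-p$,
> $$\|\hat\theta-\theta_*\|\le\frac{b+\sqrt{2V\log(2/p)}+R\log(2/p)}{\mu}. \tag{6}$$

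**Comparison with the Original Bound.** Suppose that a fraction $\epsilon$ of the machine labels is wrong, and that these items have $C_i\le C$ and $\pi_i\ge q$, where $0<q<1$. Then $b=0$, $V\le\epsilon c_1/N$ and $R\le c_0/N$. Under (3), we also have $R\log(2/p)\le\mu\Gamma/8$. The right side of (6) is therefore at most

$$
\Big(\frac{\sqrt\epsilon}{2}+\frac18\Big)\Gamma\ \le\ \frac58\,\Gamma .
$$

Theorem 4.1 itself needs neither (3) nor a common lower bound on the probabilities.

The constant in front of $\sqrt V$ is exact. For $\ell_\theta(\mathbf x,y)=\mu\theta^2/2-y\theta$ and positive $\pi_i$, integrating (4) and (5) gives the Horvitz–Thompson difference estimator [11], whose mean squared error equals $V/\mu^2$. Aronow and Lopatto [9, Theorem 1] show that, when the residuals range over $\prod_i[-C_i,C_i]$, no design-unbiased estimator with the same inclusion probabilities has smaller worst-case error. Theorem 4.1 attains this scalar benchmark for every strongly convex loss.

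**Important Factor: The Sampling Rule.** Thresholding has $V=R=0$ and pays entirely through $b$. Exponential weighting has $b=0$, but pays through $V$ for errors that receive low scores. If item $i$ is wrong with probability $\epsilon_i$, all $\pi_i>0$ and $C_i\le C$, then the average of $V$ is at most $C^2N^{-2}\sum_i\epsilon_i(1/\pi_i-1)$. For a given expected budget, this is minimized by $\pi_i=\min\{1,c\sqrt{\epsilon_i}\}$, with $c$ fixed by the budget. This is the familiar square-root allocation [2], which thus acquires a finite-sample training guarantee.

### 4.2 An Exact Human Budget

Independent review controls the budget in expectation. A discrete version of staged correction uses exactly $B<N$ labels. Draw $I_1,\dots,I_B$ uniformly without replacement, let $S_k=\{I_1,\dots,I_k\}$, and take any $\theta_0$. For $k=1,\dots,B$, compute

$$
\bar\theta_k=\arg\min_\theta\Big\{H_{S_{k-1}}(\theta)+\frac{\mu(k-1)(N-k)}{2N}\|\theta-\theta_{k-1}\|^2\Big\},\qquad
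\theta_k=\bar\theta_k-\frac{\nabla\Delta_{I_k}(\bar\theta_k)}{\mu k}. \tag{7}
$$

> **Theorem 4.2 (Sub-Gaussian Gap with an Exact Budget).** Suppose that $C_i\le C$ for all $i$, and put $\tau^2=\dfrac{(N-B+1)C^2}{\mu^2BN}$. Then $\mathbb E\|\theta_B-\theta_*\|^2\le\tau^2$. For every $p\in(0,1)$, with probability at least $1-p$,
> $$\|\theta_B-\theta_*\|\le\tau\sqrt{2\log(2/p)}.$$

The proof is in Appendix A.4. With $q=B/N$, the constant $8$ in (2) becomes $2(1+1/(N-B))$, and condition (3) disappears. The factor $(N-B+1)/N$ is the one in Serfling's inequality for sample means [13].

## 5 Can Any Procedure Do Better?

Two improvements might seem possible. Adaptive review could outperform random review. One could also hope to replace $C$ by the gap $C_*$ at the optimum, since the proof in [1] evaluates the gap only at $\theta_*$, as do asymptotic variance formulas [2, 5]. The next theorem resolves both questions in the worst case (see proof in Appendix A.5).

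> **Theorem 5.1 (The Minimax Parameter Gap).** Let $1\le B<N$ and $q=B/N$.
>
> **(a) All regimes.** We have $\Psi/100\le\mathcal M_{N,B}(C_*,C)\le\sqrt2\,\Psi$, where
> $$\Psi=\frac1\mu\min\Big\{(1-q)C_*,\ C\sqrt{\frac{1-q}{B}}\Big\}.$$
>
> **(b) A bound at the optimum only.** We have
> $$\mathcal M_{N,B}(C_*,\infty)=\frac{(1-q)C_*}{\mu}.$$
> Moreover, for each $\eta\in(0,1/10]$, every procedure has gap at least $(1-4\eta)(1-q)C_*/\mu$ with probability at least $1-\eta$ on some instance in this class. The instance has infinitely differentiable losses and $d=O(\eta^{-2}N\log(N/\eta))$.
>
> **(c) A global bound only.** With $\nu^2=\frac{N-B}{B(N-1)}$ and $\tau$ as in Theorem 4.2,
> $$\frac C\mu\cdot\frac{\nu}{1+\nu}\le\mathcal M_{N,B}(C,C)\le\tau .$$
> Hence $\mathcal M_{N,B}(C,C)=(1+o(1))\frac C\mu\sqrt{(1-q)/B}$ as $\min\{B,N-B\}\to\infty$.

**Insight 3: Two training rules suffice.** Label replacement attains the first term of $\Psi$, and staged correction attains the second up to a factor $\sqrt2$. No procedure improves on the better of these two guarantees by more than an absolute constant. The lower bound in (c) is the classical one for a scalar mean [10]. What is new in (c) is that general losses meet it asymptotically.

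**Insight 4: The variance at the optimum is not attainable in general.** In the instances of (b), the losses are exactly quadratic near $\theta_*$, with Hessian $\mu I$. The usual variance formula predicts a gap of order $C_*\sqrt{(1-q)/B}/\mu$. Yet for fixed $q$, every procedure has a constant gap. This is consistent with the asymptotic and smooth theories, because the instances vary with $N$ and have no common bound on dimension or curvature.

## 6 Related Works

**Learning with Machine Labels.** The ACT loss comes from prediction-powered inference [25, 3] and active inference [2]. Recent work develops asymptotic theory for multiwave and fixed-size sampling [4, 5], and non-asymptotic bounds for sequential mean estimation [6]. PPI-SVRG [7] converges to a prediction-dependent error floor for smooth losses. The closest algorithm to (7) is that of Woodworth, Mishchenko and Bach [8], who combine proximal steps on a proxy with stochastic gradients of the objective. They assume that the difference between the two is smooth. We assume that it is Lipschitz, and we update the proxy after each label.

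**Stochastic Optimization.** Steps of size $1/(\mu k)$ and dimension-free mean squared errors of order $1/k$ are standard for independent samples with bounded gradients [19]. Our contribution is the exact dependence on the review probabilities, including the vanishing of the error as $\pi_i\to1$, when only the gradient gap is bounded. Analyses without replacement typically use smoothness or linear structure [20], and plain one-pass SGD can fail on nonsmooth convex empirical objectives [21]. Horvitz–Thompson gradient descent [22] draws a survey sample at each iteration, whereas we use a single sample. Proposition 3.1 adapts the constructions of [17, 18] against empirical risk minimization.

**Survey Sampling and Concentration.** Our release times are the ranking variables of Rosén's Pareto sampling [12]. The weights behind (7) appear in Serfling's martingale [13] and in the LURE estimator [16], and a vector version of Serfling's inequality is given in [14]. The hyperbolic cosine potential in our proofs comes from Pinelis [15]. The lower bound combines Reed–Solomon codes [23] with standard convex interpolation [24].

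## 7 Conclusion

Minimizing the ACT loss does not guarantee a small parameter gap, but staged correction obtains a stronger guarantee from the same labels. Its exact-budget version and label replacement together attain the minimax gap up to an absolute constant in every regime.

Several limitations remain. The rules require $\mu$ and exact solutions of convex flows or subproblems, and we give no running-time analysis or experiments. The lower bounds concern the worst case, in which the criticizer does not distinguish between items. Our results do not cover general neural networks, and the counterexamples do not dispute the empirical findings of [1].

## Appendix A: Theoretical Proofs

### A.1 Auxiliary Lemmas

For $\lambda>0$, put $\phi(z)=\cosh(\lambda\|z\|)$ and $\mathbf n(z)=\tanh(\lambda\|z\|)\,z/\|z\|$, with $\mathbf n(0)=0$. The function $\log\phi$ is smooth and convex, its gradient is $\lambda\mathbf n$, and $\|\mathbf n\|\le1$.

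**Lemma A.1.** *If $c>0$ and $\|x\|\le c$, then*

$$
\phi(z+x)\le\phi(z)\Big(\cosh\lambda c+\frac{\langle\mathbf n(z),x\rangle}{c}\sinh\lambda c\Big).
$$

*Proof.* The case $z=0$ is immediate. Otherwise let $\zeta=\langle z,x\rangle/(c\|z\|)\in[-1,1]$. Then

$$
\|z+x\|^2\le\tfrac{1+\zeta}2(\|z\|+c)^2+\tfrac{1-\zeta}2(\|z\|-c)^2 .
$$

The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex, as its power series shows. Apply it to both sides and use the addition formula for $\cosh$. ∎

**Lemma A.2.** *For $M\ge2$ and $\eta\in(0,1)$, there are $M$ unit vectors in dimension $O(\eta^{-2}\log M)$ whose pairwise inner products lie in $[0,\eta]$.*

*Proof.* By Hoeffding's inequality and a union bound, normalized random sign vectors in such a dimension have all pairwise inner products in $[-\eta/2,\eta/2]$ with positive probability. Replace each vector $u$ by $(\sqrt{1-\eta/2}\,u,\sqrt{\eta/2})$. ∎

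**Lemma A.3.** *Suppose that finitely many pairs $(\theta_v,g_v)$ satisfy*

$$
\langle g_v,\theta_{v'}-\theta_v\rangle+\tfrac\mu2\|\theta_{v'}-\theta_v\|^2<0\qquad\text{for all }v\ne v'.
$$

*Then there is an infinitely differentiable $\mu$-strongly convex $f$ with $\nabla f(\theta_v)=g_v$ for all $v$. Its Hessian is $\mu I$ near each $\theta_v$, and $\nabla f(\theta)-\mu\theta$ always lies in the convex hull of the vectors $g_v-\mu\theta_v$.*

*Proof.* Write

$$
\max_v\big\{\langle g_v,\theta-\theta_v\rangle+\tfrac\mu2\|\theta-\theta_v\|^2\big\}=\tfrac\mu2\|\theta\|^2+h(\theta).
$$

Here $h$ is a maximum of affine functions with slopes $g_v-\mu\theta_v$. By hypothesis, piece $v$ is the only active piece near $\theta_v$. Convolve $h$ with a smooth probability density supported in a sufficiently small ball about the origin. This preserves convexity and the gradients near each $\theta_v$, and it keeps all gradients in the convex hull of the slopes. Adding back $\frac\mu2\|\theta\|^2$ gives $f$. ∎

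### A.2 Proof of Proposition 3.1 – Failure of the ACT Minimizer

Let $\eta=(1-q)/32$ and $D_0=(1-q)C/2$. Take vectors $u_A$ from Lemma A.2, indexed by the subsets $A\subseteq\{1,\dots,N\}$, and set

$$
h_i(\theta)=\max\Big\{0,\max_{A\ni i}\langle u_A,\theta\rangle\Big\}.
$$

Each $h_i$ is convex and 1-Lipschitz, with $0\le h_i(\theta)\le\|\theta\|$. Let $\tilde h_i$ be a mollification of $h_i$, and take $\ell_i=\frac\mu2\|\theta\|^2$ and $m_i=\ell_i+C\tilde h_i$. Then $\theta_*=0$ and $C_i\le C$. The ACT loss is coercive, so it has a minimizer. For a sufficiently small mollification radius, it differs from

$$
F(\theta)=\frac\mu2\|\theta\|^2+\frac CN\sum_i\Big(1-\frac{\delta_i}q\Big)h_i(\theta)
$$

by at most $D_0^2/(32\mu)$, uniformly in $\theta$ and $\delta$.

Let $S$ be the reviewed set and $D=C(1-q)|S|/(qN)$. By the Chernoff bound, $D\ge D_0$ with probability at least $1-e^{-qN/8}$. We work on this event. For every $\theta$,

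$$
F(\theta)\ge\frac\mu2\|\theta\|^2-D\|\theta\|=\frac\mu2\Big(\|\theta\|-\frac D\mu\Big)^2-\frac{D^2}{2\mu}.
$$

At $\theta=Du_S/\mu$, we have $h_i=D/\mu$ for $i\in S$ and $h_i\le\eta D/\mu$ for $i\notin S$. Since $C\eta=D_0/16$,

$$
F(Du_S/\mu)\le-\frac{D^2}{2\mu}+\frac{D^2}{16\mu}.
$$

Every minimizer $\theta$ of the ACT loss therefore satisfies $\frac\mu2(\|\theta\|-D/\mu)^2\le D^2/(8\mu)$. Hence $\|\theta\|\ge D/(2\mu)\ge(1-q)C/(4\mu)$. ∎

### A.3 Proof of Theorem 4.1 – Parameter Gap of Staged Correction

**Step 1: Removing the bias.** Replace $\ell_i$ by $m_i$ whenever $\pi_i=0$. The algorithm is unchanged, and by (1) the target moves by at most $b/\mu$. By the triangle inequality, it suffices to treat the case where $\Delta_i=0$ for these items, so that $b=0$.

**Step 2: The scaled error.** For $i\in\mathcal P$, put $c_i=C_i/N$ and $s_i=t+a_i$. In this proof, $c_i$ always has this meaning. The times $T_i$ are independent, and for $t\in[0,1]$,

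$$
\mathbb P(T_i\le t)=\pi_i\,\mathbb P\Big(\xi_i\le\frac t{t+a_i}\Big)=\frac t{t+a_i}.
$$

Thus $\mathbb P(T_i>t)=a_i/s_i$, and the density of $T_i$ on $(0,1)$ is $\mathbb P(T_i>t)/s_i$.

Define

$$
z(t)=\mu t(\theta(t)-\theta_*),\qquad U_t=\mathcal P\setminus A_t,\qquad g_i=\frac{\nabla\Delta_i(\theta(t-))}N .
$$

Then $z(0)=0$ and $\|g_i\|\le c_i$. At time $T_i$, the vector $z$ jumps by $-s_ig_i$. Between releases,

$$
z'=-\big[\nabla\mathcal L(\theta)-\mu(\theta-\theta_*)\big]+\sum_{i\in U_t}g_i .
$$

By strong convexity, the bracket has nonnegative inner product with $z$. Hence

$$
\langle z,z'\rangle\le\Big\langle z,\sum_{i\in U_t}g_i\Big\rangle. \tag{8}
$$

In particular, $\|z(t)\|\le\sum_{i\in\mathcal P}(2+a_i)c_i$ on $[0,1]$.

**Step 3: A drift inequality.** Let $\Phi(t,z,U)$ be continuously differentiable in $(t,z)$ for each $U\subseteq\mathcal P$, and suppose that $\nabla_z\Phi$ is a nonnegative multiple of $z$. Put

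$$
J_i=\Phi(t,z-s_ig_i,U\setminus\{i\})-\Phi(t,z,U),\qquad
\mathcal G\Phi=\partial_t\Phi+\sum_{i\in U}\Big(\langle\nabla_z\Phi,g_i\rangle+\frac{J_i}{s_i}\Big).
$$

We claim that, with $\mathcal G\Phi$ evaluated along the trajectory,

$$
\mathbb E\,\Phi(1,z(1),U_1)\le\Phi(0,0,\mathcal P)+\mathbb E\int_0^1\mathcal G\Phi\,dt. \tag{9}
$$

Between releases, (8) bounds the derivative of $\Phi$ by $\partial_t\Phi+\sum_{i\in U_t}\langle\nabla_z\Phi,g_i\rangle$. It remains to account for the jumps.

Let $\tilde J_i(t)$ be $J_i$ evaluated at time $t-$ on the trajectory in which item $i$ is never released. This process is independent of $T_i$, and that trajectory agrees with the actual one before $T_i$. By the formula for the density,

$$
\mathbb E\big[\tilde J_i(T_i)\mathbf 1\{T_i\le1\}\big]
=\int_0^1\mathbb E[\tilde J_i(t)]\,\frac{\mathbb P(T_i>t)}{s_i}\,dt
=\mathbb E\int_0^1\mathbf 1\{i\in U_t\}\frac{J_i}{s_i}\,dt .
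$$

All integrands are bounded, because $z$ is bounded and $s_i\ge a_i>0$. Summing over $i$ proves (9).

**Step 4: The second moment.** For $\Phi=\|z\|^2$, the terms linear in $g_i$ cancel, leaving $\mathcal G\Phi=\sum_{i\in U}s_i\|g_i\|^2$. Therefore

$$
\mu^2\,\mathbb E\|\hat\theta-\theta_*\|^2\le\sum_{i\in\mathcal P}\int_0^1\frac{a_i}{s_i}\,s_ic_i^2\,dt=V .
$$

This also proves (6) when $V=0$. Assume from now on that $V>0$.

**Step 5: The exponential moment.** Fix $0<\lambda<1/R$ and define

$$
\kappa_i=\frac{\lambda^2c_i^2}{2(1-\lambda R)},\qquad h_i(t)=1+\kappa_i(t+a_i)(1-t),\qquad \Phi=\phi(z)\prod_{i\in U}h_i(t).
$$

We show that $\mathcal G\Phi\le0$, one item at a time. Items with $c_i=0$ contribute zero. For any other $i\in U$, drop the index and write

$$
\beta=\lambda c,\qquad u=1-t,\qquad r=-\langle\mathbf n(z),g\rangle/c\in[-1,1].
$$

By Lemma A.1, the contribution of this item, divided by $\phi(z)\prod_{j\in U\setminus\{i\}}h_j$, is at most

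$$
h'-\beta rh+\frac{\cosh\beta s+r\sinh\beta s-h}{s}.
$$

This expression is affine in $r$, so it suffices to check $r=\pm1$. Since $h=1+\kappa su$ and $h'=\kappa(u-s)$, its values there are

$$
s\left[\frac{e^{\pm\beta s}-1\mp\beta s}{s^2}-\kappa(1\pm\beta u)\right]. \tag{10}
$$

We have $s\le1/\pi_i$, so the definition of $R$ gives $\beta s/3\le\lambda R$ and $\beta\le\lambda R$.

- For the upper sign, use $e^x-1-x\le x^2/(2(1-x/3))$ on $[0,3)$. The fraction in (10) is at most $\kappa$.
- For the lower sign, use $e^{-x}-1+x\le x^2/2$ on $[0,\infty)$. The fraction is at most $\beta^2/2=\kappa(1-\lambda R)\le\kappa(1-\beta u)$.

Both values are nonpositive. Since $h_i(1)=1$, inequality (9) yields

$$
\mathbb E\,\phi(z(1))\le\prod_{i\in\mathcal P}(1+\kappa_ia_i)\le\exp\Big(\frac{\lambda^2V}{2(1-\lambda R)}\Big).
$$

Finally, let $x=\log(2/p)$ and $\lambda=(R+\sqrt{V/(2x)})^{-1}$. The last exponent equals $\lambda\sqrt{Vx/2}$. Markov's inequality and $\cosh u\ge e^u/2$ give

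$$
\mathbb P\big(\|z(1)\|>\sqrt{2Vx}+Rx\big)\le2\exp\big(-\lambda(\sqrt{Vx/2}+Rx)\big)=2e^{-x}=p .
$$

As $z(1)=\mu(\hat\theta-\theta_*)$, this proves (6). ∎

### A.4 Proof of Theorem 4.2 – Sub-Gaussian Gap with an Exact Budget

We may assume $C>0$, since the case $C=0$ follows by letting $C\downarrow0$. Define

$$
t_k=\frac k{N-k},\qquad w_k=t_k-t_{k-1}=\frac N{(N-k)(N-k+1)},\qquad z_k=\mu t_k(\theta_k-\theta_*).
$$

Then $z_0=0$. Fix $k$, and let $\mathbb E_k$ denote expectation given $I_1,\dots,I_{k-1}$, which determine $\bar\theta_k$. Put

$$
e=\bar\theta_k-\theta_*,\qquad \zeta=\mu t_ke,\qquad X=\frac{\nabla\Delta_{I_k}(\bar\theta_k)}{N-k},\qquad \gamma_k=\frac C{N-k}.
$$

We have $z_k=\zeta-X$, $\|X\|\le\gamma_k$ and $\mathbb E_kX=w_k(\nabla\mathcal L-\nabla H_{S_{k-1}})(\bar\theta_k)$.

Since $t_{k-1}/w_k=(k-1)(N-k)/N$, the optimality condition in (7) reads

$$
w_k\nabla H_{S_{k-1}}(\bar\theta_k)+\mu t_{k-1}(\bar\theta_k-\theta_{k-1})=0 .
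$$

Equivalently, $z_{k-1}=\zeta+v$ with $v=w_k(\nabla H_{S_{k-1}}(\bar\theta_k)-\mu e)$. Strong convexity gives

$$
\langle\zeta,v+\mathbb E_kX\rangle=w_k\langle\zeta,\nabla\mathcal L(\bar\theta_k)-\mu e\rangle\ge0. \tag{11}
$$

It follows that

$$
\mathbb E_k\|z_k\|^2\le\|\zeta\|^2+2\langle\zeta,v\rangle+\gamma_k^2\le\|z_{k-1}\|^2+\gamma_k^2 .
$$

Next, put $r=-\langle\mathbf n(\zeta),\mathbb E_kX\rangle/\gamma_k\in[-1,1]$. By (11), $\gamma_kr\le\langle\mathbf n(\zeta),v\rangle$. We apply Lemma A.1, then Hoeffding's lemma for a $\pm1$ variable with mean $r$, and then convexity of $\log\phi$:

$$
\begin{aligned}
\mathbb E_k\phi(z_k)&\le\phi(\zeta)(\cosh\lambda\gamma_k+r\sinh\lambda\gamma_k)\\
&\le\phi(\zeta)\exp\big(\lambda\langle\mathbf n(\zeta),v\rangle+\lambda^2\gamma_k^2/2\big)\\
&\le\phi(z_{k-1})\exp(\lambda^2\gamma_k^2/2).
\end{aligned}
$$

The squared increments satisfy

$$
\sum_{k=1}^B\gamma_k^2\le C^2\,\frac{N-B+1}{N-B}\sum_{j=N-B}^{N-1}\frac1{j(j+1)}=\frac{C^2B(N-B+1)}{N(N-B)^2}=(\mu t_B\tau)^2 .
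$$

Iterating gives $\mathbb E\|z_B\|^2\le(\mu t_B\tau)^2$ and $\mathbb E\phi(z_B)\le\exp(\lambda^2(\mu t_B\tau)^2/2)$ for all $\lambda>0$. The first inequality is the mean squared bound. The second, after Markov's inequality and optimization over $\lambda$, gives $\mathbb P(\|\theta_B-\theta_*\|>x)\le2e^{-x^2/(2\tau^2)}$. ∎

### A.5 Proof of Theorem 5.1 – The Minimax Parameter Gap

The main step is a family of labelings that $B$ reviews cannot tell apart. Their optima are far from one another, although each has a small gradient gap at its own optimum.

**Lemma A.4.** *Let $B<n\le N$, $\sigma=(n-B)\lfloor N/n\rfloor/N$, $G>0$ and $\eta\in(0,1/10]$. There are infinitely differentiable $\mu$-strongly convex losses in dimension $O(\eta^{-2}N\log(N/\eta))$, fixed machine labels and scores, and a finite family of true labelings such that:*

1. *Every labeling satisfies $\|\nabla\Delta_i(\theta_*)\|=G$ and $C_i\le3G\sqrt{(n-B)/\eta}$ for all $i$.*
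2. *Every procedure with budget $B$ has, for some labeling, $\|\hat\theta-\theta_*\|\ge(1-4\eta)\sigma G/\mu$ with probability at least $1-\eta$.*

*Proof.* **The labelings.** Divide the items into $n$ groups, each of size at least $\lfloor N/n\rfloor$. Let $w_j$ be the fraction of items in group $j$. Any $n-B$ groups have total weight at least $\sigma$, and $\sigma\le1$.

Choose a prime $Q\ge\max\{N,\eta^{-2}\}$ within a constant factor of this maximum. Let $\mathcal V\subset\mathbb F_Q^n$ consist of the evaluations of all polynomials of degree at most $B$ at $n$ fixed distinct points. Then:

- $|\mathcal V|=Q^{B+1}$;
- distinct words agree in at most $B$ coordinates;
- any values on $B$ coordinates are shared by exactly $Q$ words.

The word $v\in\mathcal V$ gives the true label $v_j$ to every item in group $j$. All machine labels equal an additional symbol $\bot$, and all criticizer scores equal $1$.

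**The optima.** By Lemma A.2, take two families of unit vectors, $(u_v)_{v\in\mathcal V}$ and $(\omega_y)_{y\in\mathbb F_Q}$, each with pairwise inner products in $[0,\eta]$. Let $\psi_{j,v}$ be the vector with $n$ blocks whose $j$th block is $\omega_{v_j}/\sqrt{w_j}$ and whose other blocks vanish. Put $\Omega_v=\sum_jw_j\psi_{j,v}$. Then

$$
\|\Omega_v\|=1,\qquad \langle\psi_{j,v},\Omega_{v'}\rangle=\langle\omega_{v_j},\omega_{v'_j}\rangle,\qquad \|\psi_{j,v}-\Omega_v\|^2=\frac1{w_j}-1 .
$$

Set

$$
\rho=\frac{(1-3\eta)\sigma G}\mu,\qquad \gamma=\rho\sqrt{\eta/\sigma},\qquad K=(1-\eta)G\rho .
$$

The intended optima, true gradients and machine gradients are

$$
\theta_v=(\rho u_v,\gamma\Omega_v),\qquad g_{j,v}=\Big(0,\frac K\gamma(\Omega_v-\psi_{j,v})\Big),\qquad g^{(m)}_{j,v}=g_{j,v}+(Gu_v,0).
$$

The total dimension is $O(\eta^{-2}(B+1+n)\log Q)$, as required.

**The losses.** Fix $v\ne v'$ and let $\alpha=\langle\Omega_v,\Omega_{v'}\rangle$. The two words differ on groups of total weight at least $\sigma$, so $1-\alpha\ge\sigma(1-\eta)$. Consequently,

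$$
\begin{aligned}
\frac\mu2\|\theta_v-\theta_{v'}\|^2&\le\mu\rho^2+\mu\gamma^2(1-\alpha)\\
&\le(1-3\eta)\Big(\frac1{1-\eta}+\eta\Big)G\rho(1-\alpha)\ <\ K(1-\alpha).
\end{aligned} \tag{12}
$$

The last step uses $(1-3\eta)/(1-\eta)\le1-2\eta$. On the other hand,

$$
\langle g_{j,v},\theta_{v'}-\theta_v\rangle=K\big(\alpha-\langle\omega_{v_j},\omega_{v'_j}\rangle\big). \tag{13}
$$

If $v_j=v'_j$, this equals $-K(1-\alpha)$. By (12), Lemma A.3 applies to the pairs $\{(\theta_v,g_{j,v}):v_j=y\}$. We take the resulting function as the loss of an item in group $j$ with label $y$.

For all $v\ne v'$, the quantity (13) is at most $K\alpha$. Hence

$$
\langle g^{(m)}_{j,v},\theta_{v'}-\theta_v\rangle\le K\alpha-G\rho(1-\eta)=-K(1-\alpha).
$$

Lemma A.3 therefore also applies to $\{(\theta_v,g^{(m)}_{j,v}):v\in\mathcal V\}$. This defines the loss of an item in group $j$ with label $\bot$. None of these definitions depends on which word is the true one.

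**The gradient gaps.** Under the labeling $v$, we have $\nabla\mathcal L(\theta_v)=\sum_jw_jg_{j,v}=0$. Thus $\theta_*=\theta_v$, and $\nabla\Delta_i(\theta_*)=-(Gu_v,0)$ has norm $G$. Also, for every $j$ and every word $v$,

$$
\|g_{j,v}\|\le G\sqrt{\frac{\sigma}{\eta w_j}}\le G\sqrt{\frac{n-B}\eta},\qquad
\mu\|\theta_v\|=(1-3\eta)G\sqrt{\sigma^2+\eta\sigma}\le G .
$$

The convex hull property in Lemma A.3 now gives $C_i\le2G\sqrt{(n-B)/\eta}+3G$. Since $\sqrt{1/\eta}>3$, property 1 follows.

**Indistinguishability.** Distinct optima satisfy $\|\theta_v-\theta_{v'}\|^2\ge2\rho^2(1-\eta)$. Suppose that $k$ of them lie in a ball of radius $(1-\eta)\rho$. Their squared distance, averaged over all $k^2$ ordered pairs, is twice their variance. It is therefore at most twice the squared radius. This gives $(1-1/k)(1-\eta)\le(1-\eta)^2$, so $k\le1/\eta$.

Draw $v$ uniformly from $\mathcal V$ and fix the random seed of the procedure. Each review reveals one coordinate of $v$. If necessary, reveal further coordinates so that exactly $B$ are known. Given the transcript, $v$ is uniform on the $Q$ words with those coordinates. Thus

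$$
\mathbb P\big(\|\hat\theta-\theta_v\|\le(1-\eta)\rho\big)\le\frac1{\eta Q}\le\eta .
$$

After averaging over the seed, the same bound holds for some fixed $v$. Since $(1-\eta)(1-3\eta)\ge1-4\eta$, property 2 follows. ∎

We now prove the theorem.

**Upper bounds.** By (1), replacing any $B$ labels gives a gap of at most $(1-q)C_*/\mu$. For finite $C$, Theorem 4.2 gives a root mean squared gap of at most $\tau\le\frac C\mu\sqrt{2(1-q)/B}$. These two facts prove the upper bounds in (a), (b) and (c).

**Lower bound in (a).** Take $\eta=1/10$ and $n=\min\{N,2B\}$. Then

$$
n-B=\min\{B,N-B\}\le2B(1-q).
$$

If $n=N$, then $\sigma=1-q$. If $n=2B$, then $\lfloor N/n\rfloor\ge N/(2n)$ gives $\sigma\ge1/4$. In both cases $\sigma\ge(1-q)/4$. Choose

$$
G=\min\Big\{C_*,\ \frac C{14\sqrt{B(1-q)}}\Big\}.
$$

Since $3\sqrt{20}<14$, the instances of Lemma A.4 belong to the class of Definition 2.1. Therefore

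$$
\mathcal M_{N,B}(C_*,C)\ge\sqrt{0.9}\cdot0.6\cdot\frac{(1-q)G}{4\mu}\ge\frac{0.6\sqrt{0.9}}{56}\,\Psi\ge\frac\Psi{100}.
$$

**Lower bound in (b).** Apply Lemma A.4 with $n=N$ and $G=C_*$, so that $\sigma=1-q$. This gives the high-probability statement. Letting $\eta\to0$ gives the exact minimax value.

**Lower bound in (c).** We include the classical argument [10] to show that it covers adaptive review. Take $\ell_\theta(\mathbf x,y)=\mu\theta^2/2-Cy\theta$, with machine labels $0$, constant scores and true labels in $\{-1,1\}$. Then $C_i=C$ and $\theta_*=C\bar y/\mu$, where $\bar y$ is the mean label. We may assume that exactly $B$ distinct labels are requested.

The mean $\bar y_S$ of a uniform sample of size $B$ has variance $\nu^2(1-\bar y^2)$. With $\kappa=1/(1+\nu)$, the estimator $\kappa\bar y_S$ of $\bar y$ has constant risk

$$
\kappa^2\nu^2(1-\bar y^2)+(1-\kappa)^2\bar y^2=\kappa^2\nu^2 .
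$$

Now let the labels be conditionally independent signs whose success probability has a $\mathrm{Beta}(a,a)$ law, with $a=\infty$ meaning fair signs. The posterior mean of $\bar y$ is

$$
\frac{B(N+2a)}{N(B+2a)}\,\bar y_S .
$$

As $a$ ranges over $(0,\infty]$, the coefficient ranges over $[q,1)$. This interval contains $\kappa$, because $B\le(N-B)(N-1)$. For the corresponding prior, $\kappa\bar y_S$ is the Bayes estimator and the Bayes risk is $\kappa^2\nu^2$.

By exchangeability, the joint law of $\bar y$ and the sequence of observed labels is the same for every adaptive review rule. No procedure therefore has smaller Bayes risk, and $\mathcal M_{N,B}(C,C)\ge C\kappa\nu/\mu$. The ratio of $\tau$ to this lower bound tends to one as $\min\{B,N-B\}\to\infty$. ∎
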